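# How many Kronecker products does a modified Cholesky factor need? Sharp bounds beyond separable covariance matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The modified Cholesky factor of a separable covariance matrix is a single Kronecker product. We determine how much of this property survives for sums of $r$ Kronecker products of symmetric matrices with condition number at most $\kappa>1$. Let $R_r(\varepsilon)$ be the number of Kronecker products needed, in the worst case over all dimensions, to approximate the factor with root mean square row error $\varepsilon$. For fixed $\kappa$ and $\varepsilon\to0$, we prove that $\log R_2(\varepsilon)\sim c(\kappa)\sqrt{\log(1/\varepsilon)}$ with an explicit constant. By contrast, the inverse needs only $O(\log(1/\varepsilon))$ terms. The same law, with its own constant, holds for a well-conditioned separable matrix plus white noise, even when the row and column Cholesky factors each have one smooth nonzero subdiagonal. For $r\ge3$, $R_r(\varepsilon)$ lies between two positive powers of $1/\varepsilon$, and for $r\ge4$ we find the exponent within a factor of three. For $n$ Gaussian $p\times p$ observations with a two-term covariance, where $n^a\le p=o(\sqrt n)$ for some $a>0$, we locate the number of terms at which estimation error $p^2/n$ becomes attainable.

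**KEYWORDS** Covariance matrix estimation; Kronecker rank; modified Cholesky decomposition; lower bound; integer partitions

## 1. Introduction

Observations indexed by two factors, such as location and time, are naturally recorded as $p\times q$ matrices. Their covariance is often modelled as separable, $\Lambda=\Psi\otimes\Sigma$. Dai, Hao, Jin and Liang [1] combine this model with the modified Cholesky decomposition (MCD) $T\Lambda T'=D$ of Pourahmadi [2]. Their Theorem 2.1 states that $T=T_2\otimes T_1$, in parallel with a classical identity for ordinary Cholesky factors [3]. Their penalties, algorithm and convergence rates all rest on this factorization.

Exact separability is easily lost. Independent measurement error turns the covariance into $\Psi\otimes\Sigma+\tau I$ [4], and a superposition of independent separable sources gives a sum of Kronecker products [5]. A natural way to extend [1] is to let $T$ be a short sum of Kronecker products too. In related work, Zhan and Katzfuss [6] fit one Kronecker product of sparse Cholesky factors to possibly nonseparable targets, and Simonis and Wells [7] build nonseparable Cholesky factors from separable ones. How many terms are needed?

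For inverses the answer is reassuring. The inverse of a well-conditioned sum of two Kronecker products can be approximated to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ terms, whatever the dimensions. See [8,9] for Kronecker ranks of such inverses and [10] for the underlying Cauchy matrices. We are not aware of corresponding bounds for Cholesky factors.

In this paper we show that Cholesky factors behave differently. With the condition number bounded, the worst-case number of terms is as follows.

| Terms in $\Lambda$ | Terms needed for $T$ as $\varepsilon\to0$ |
|---|---|
| one | $1$, by [1] |
| two | $\exp\{(c(\kappa)+o(1))\sqrt{\log(1/\varepsilon)}\}$ |
| three or more | $\varepsilon^{-\Theta(1)}$ |

Thus Theorem 2.1 of [1] has no extension with a bounded, or even polylogarithmic, number of terms. This is already the case after adding white noise to a model that is sparse and smooth in the sense of [1].

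The closest general results concern Kolmogorov widths under holomorphic maps. Our two-term upper bound uses the local Taylor expansion scheme of Cohen and DeVore [11]. Li and Zhang [12] recently proved that holomorphic maps take widths of order $e^{-cn}$ to widths of order $e^{-c'\log^2n}$, and constructed a map for which this order is sharp. Their theorem suggests the order of our upper bound, but it gives no lower bound for the Cholesky decomposition. We prove that lower bound and match the constant. It comes from the Hardy–Ramanujan formula for integer partitions [13] and from Zolotarev's problem on rational functions [10,14].

Section 2 sets up the problem and gives a normal form for two-term matrices. Section 3 states the main results, Section 4 applies them to estimation, and Section 5 concludes. The longer proofs are in the appendices.

We write $A'$, $\|A\|$ and $\|A\|_F$ for the transpose, spectral norm and Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The diagonal and strictly lower triangular parts of $A$ are $\operatorname{diag}(A)$ and $\operatorname{low}(A)$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The letter $C$ denotes positive constants that may depend on the fixed parameters of a class and on auxiliary exponents, but not on the dimensions or the accuracy.

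## 2. Modified Cholesky decomposition of a sum of Kronecker products

### 2.1. Modified Cholesky decomposition

Index a $pq\times pq$ covariance matrix $\Lambda$ by the pairs $(s,t)$, $s\le q$, $t\le p$, in lexicographic order. Its MCD is the unique decomposition $T\Lambda T'=D$ with $T$ unit lower triangular and $D$ diagonal. We arrange the innovation variances, that is, the diagonal entries of $D$, in a $q\times p$ array $V$. We use three standard facts.

- **(F1)** The matrix $T\Lambda=DT'^{-1}$ is upper triangular with diagonal $D$. The last innovation variance is the reciprocal of the last diagonal entry of $\Lambda^{-1}$.
- **(F2)** If the coordinates split into mutually uncorrelated groups, the MCD is computed separately in each group, with the inherited order.
- **(F3)** If the eigenvalues of $\Lambda$ lie in $[1,\kappa]$, then so do the innovation variances, and $\|T\|,\|T^{-1}\|\le\sqrt\kappa$.

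### 2.2. Kronecker rank

The Kronecker rank $\operatorname{kr}(M)$ is the least number of terms in a representation $M=\sum_jA_j\otimes B_j$, with $A_j$ of order $q$ and $B_j$ of order $p$. It equals the dimension of the span of the $p\times p$ blocks of $M$ [15]. It is subadditive and submultiplicative. Moreover,

$$\operatorname{kr}(\operatorname{low}M)\le2\operatorname{kr}(M),\tag{1}$$

because $\operatorname{low}(A\otimes B)=\operatorname{low}(A)\otimes B+\operatorname{diag}(A)\otimes\operatorname{low}(B)$.

For a class $\mathcal C$ of covariance matrices, define

$$R(\mathcal C,\varepsilon)=\sup_{\Lambda\in\mathcal C}\ \min\left\{\operatorname{kr}(\tilde T):\ \tilde T\text{ unit lower triangular},\ \|\tilde T-T\|_F\le\varepsilon\sqrt{pq}\right\}.$$

We consider three classes, each containing matrices of all dimensions.

- $\mathcal S_r(\kappa)$ consists of the sums of at most $r$ Kronecker products of symmetric matrices that have all their eigenvalues in $[1,\kappa]$. Rescaling $\Lambda$ does not change $T$, so this is a bound on the condition number.
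- $\mathcal N(d,\tau)$ consists of the matrices $\Psi\otimes\Sigma+\tau I$, where $\Psi$ and $\Sigma$ are symmetric with eigenvalues in $[1/d,d]$. This is the closed form of condition (C1) in [1].
- $\mathcal N_\eta(d,\tau)$ is the subclass in which the MCD factors of $\Psi$ and $\Sigma$ each have at most one nonzero subdiagonal, and the squared second differences along it sum to at most $\eta$. This sum is the smoothing penalty of [1].

Throughout, $\kappa>1$, $d>1$, $\tau>0$ and $\eta>0$ are fixed. Put

$$\theta=\frac{\kappa-1}{\kappa+1},\qquad \kappa_*=\left\{1+\frac{\tau(d-d^{-1})^2}{(1+\tau)^2}\right\}^{1/2}.$$

When discussing $\mathcal N(d,\tau)$, we always take $\kappa=\kappa_*$.

### 2.3. MCD of a two-term structure

Let $g(\alpha,\beta)$ be positive and affine in each variable on a closed rectangle, with corner values $g_{ij}$. Its *cross-ratio* is the larger of $g_{11}g_{22}/(g_{12}g_{21})$ and its reciprocal. For example, $\alpha\beta+\tau$ has cross-ratio $\kappa_*^2$ on $[1/d,d]^2$.

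**Lemma 2.1.** *If the cross-ratio is at most $\kappa^2$, then*

$$g(\alpha,\beta)=u(\alpha)v(\beta)\{1+\theta a(\alpha)b(\beta)\},$$

*where $u,v$ are positive and continuous and $a,b$ map into $[-1,1]$. If the cross-ratio equals $\kappa^2$, then $a$ and $b$ can be taken onto $[-1,1]$.*

**Proof.** If the rectangle is degenerate, take $a=b=0$. Otherwise, note that positive $2\times2$ matrices with the same value of $g_{11}g_{22}/(g_{12}g_{21})$ differ by row and column scalings. Hence $g_{ij}=u_iv_j\{1+\theta_0(-1)^{i+j}\}$ with $|\theta_0|\le\theta$, and $|\theta_0|=\theta$ in the equality case.

Define $u$, $ua$, $v$ and $vb$ by affine interpolation of the endpoint values $u_i$, $(-1)^iu_i\theta_0/\theta$, $v_j$ and $(-1)^jv_j$. The two sides of the identity are affine in each variable and agree at the corners. The range statements follow from the endpoint values. ∎

**Proposition 2.2.** *Every $\Lambda$ in $\mathcal S_2(\kappa)$ or $\mathcal N(d,\tau)$ has the form*

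$$\Lambda=H\Lambda_*H',\qquad \Lambda_*=I+\theta A\otimes B,\qquad H=F\otimes G.$$

*Here $A,B$ are symmetric with norm at most one, $F,G$ are invertible and lower triangular, and $\|H\|\|H^{-1}\|\le C$. If $T_*$ is the MCD factor of $\Lambda_*$, then $T=\operatorname{diag}(H)T_*H^{-1}$.*

**Proof.** We first find invertible $F_0,G_0$ such that

$$\Lambda=(F_0\otimes G_0)\operatorname{diag}\{g(\alpha_s,\beta_t)\}(F_0\otimes G_0)',\tag{2}$$

with $g$ as in Lemma 2.1. For $\mathcal N(d,\tau)$, diagonalize $\Psi$ and $\Sigma$ and take $g=\alpha\beta+\tau$.

For $\mathcal S_2(\kappa)$, the first diagonal block $B_0$ of $\Lambda$ is positive definite and is a combination of the two right-hand Kronecker factors. We can therefore write $\Lambda=A_0\otimes B_0+A_1\otimes B_1$ with symmetric factors and $(B_1)_{11}=0$. Then $(B_0)_{11}A_0$ is a principal submatrix of $\Lambda$, so $A_0$ is positive definite. Diagonalizing each pair simultaneously by congruence gives (2) with $g=1+\alpha\beta$.

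Let $x_s$ and $y_t$ be the columns of $F_0'^{-1}$ and $G_0'^{-1}$. Then

$$g(\alpha_s,\beta_t)=(x_s\otimes y_t)'\Lambda(x_s\otimes y_t)$$

lies between $\|x_s\|^2\|y_t\|^2$ and $\kappa\|x_s\|^2\|y_t\|^2$. So $g$ is positive, with cross-ratio at most $\kappa^2$, on the smallest rectangle containing the points $(\alpha_s,\beta_t)$.

In both cases, apply Lemma 2.1 and absorb $u^{1/2}$ and $v^{1/2}$ into $F_0$ and $G_0$. Write each resulting matrix as a lower triangular matrix times an orthogonal one, and absorb the orthogonal matrices into $A$ and $B$. The norm bound follows from $(1-\theta)HH'\preceq\Lambda\preceq(1+\theta)HH'$. Finally, $\operatorname{diag}(H)T_*H^{-1}$ is unit lower triangular and diagonalizes $\Lambda$ by congruence. ∎

Expanding $\Lambda_*^{-1}$ in a geometric series recovers the $O(\log(1/\varepsilon))$ bound for the inverse.

## 3. Main results: the number of Kronecker terms

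Let $K(x)=\int_0^1\{(1-t^2)(1-x^2t^2)\}^{-1/2}\,dt$ be the complete elliptic integral, and define

$$\mu(x)=\frac\pi2\,\frac{K(\sqrt{1-x^2})}{K(x)},\qquad c(\kappa)=\left\{\frac43\,\mu(1/\kappa)\right\}^{1/2}.$$

As $\kappa\to\infty$, $c(\kappa)^2=\frac43\log(4\kappa)+o(1)$.

**Theorem 3.1.** *As $\varepsilon\to0$,*

$$\log R(\mathcal S_2(\kappa),\varepsilon)\sim c(\kappa)\sqrt{\log(1/\varepsilon)}.$$

*This remains true if the class is restricted to one pair $(p,q)$, depending on $\varepsilon$, with $\min(p,q)\ge\exp\{c(\kappa)\sqrt{\log(1/\varepsilon)}\}$.*

For example, when $p=q\to\infty$, a total Frobenius error of one requires $\exp\{(c(\kappa)+o(1))\sqrt{\log p}\}$ terms in the worst case.

**Theorem 3.2.** *For $\mathcal C=\mathcal N(d,\tau)$ and for $\mathcal C=\mathcal N_\eta(d,\tau)$, as $\varepsilon\to0$,*

$$\log R(\mathcal C,\varepsilon)\sim c(\kappa_*)\sqrt{\log(1/\varepsilon)}.$$

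At $\tau=0$ one term is exact. Theorem 3.2 shows that every positive noise level forces superpolylogarithmic growth. Sparsity and smoothness of the noiseless factors, in the form imposed by $\mathcal N_\eta$, do not even improve the constant.

**Theorem 3.3.** *Let $r\ge3$ and $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper limits of $\log R(\mathcal S_r(\kappa),\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Then $\underline\alpha>0$ and*

$$\frac{\log(r-2)}{\log(1/\varrho)}\le\underline\alpha\le\overline\alpha\le\frac{\log(2r)}{\log(1/\varrho)}.$$

*The lower limit is positive already for sums of three separable covariance matrices with tridiagonal factors.*

For $r\ge4$ the two bounds differ by a factor of at most three, and this factor tends to one as $r\to\infty$. Theorems 3.1 and 3.2 are proved in Appendix 2, and Theorem 3.3 in Appendix 3.

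## 4. Consequences for estimation

We measure error by the two losses used in [1] for the Cholesky factor and for the covariance matrix, namely $\|\hat T-T\|_F^2$ and the entropy loss

$$f_E(\Lambda,\hat\Lambda)=\operatorname{tr}(\Lambda^{-1}\hat\Lambda)-\log\det(\Lambda^{-1}\hat\Lambda)-pq.$$

When $p=q$, the two-term model has order $p^2$ parameters, so the natural target is $p^2/n$.

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be independent $p\times p$ matrices with $\operatorname{vec}X_i\sim N(0,\Lambda)$, where $\Lambda\in\mathcal S_2(\kappa)$ and $\kappa$ is known. Suppose that $n^a\le p=o(\sqrt n)$ for some $a>0$. Fix $b>0$. Consider estimators $\hat\Lambda=\hat T^{-1}\hat D\hat T'^{-1}$, with $\hat D$ any positive diagonal matrix and $\hat T$ unit lower triangular, such that*

$$\operatorname{kr}(\hat T)\le\exp\left\{b\,c(\kappa)\sqrt{\tfrac12\log n}\right\}.$$

*(i) If $b<b_1<1$, then for all large $n$ there is a $\Lambda\in\mathcal S_2(\kappa)$ for which every such estimator satisfies, on every sample,*

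$$\|\hat T-T\|_F^2>p^2n^{-b_1^2},\qquad f_E(\Lambda,\hat\Lambda)\ge\frac1{4\kappa}\min\{1,p^2n^{-b_1^2}\}.$$

*(ii) If $b>1$, then for some such estimator both losses are $O_P(p^2/n)$, uniformly over $\mathcal S_2(\kappa)$.*

The proof is in Appendix 4. Both lower bounds in (i) are of larger order than $p^2/n$, so the threshold is $b=1$. No choice of penalty, tuning parameter or algorithm avoids (i). We make no claim that the estimator in (ii) is efficiently computable.

## 5. Conclusion

We have determined how far the Kronecker factorization of the MCD extends beyond separability. A second term in the covariance raises the worst-case number of terms in $T$ to $\exp\{(c(\kappa)+o(1))\sqrt{\log(1/\varepsilon)}\}$. A third raises it to a power of $1/\varepsilon$.

The proof also locates the difficulty. In the two-term normal form, the columns of the data matrix can be decorrelated from one another with only $O(\log(1/\varepsilon))$ terms, using the matrices $W_s$ of Appendix A2.1. The additional growth comes from the sequential regressions within each column. This suggests using a block decomposition when measurement error is present.

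Our bounds are worst-case and asymptotic in $\varepsilon$. The examples are nonstationary, and stationary models may need fewer terms. The results concern the reach of the structural theorem of [1], not the convergence rates under exact separability. The exact exponent for $r\ge3$, and its dependence on $\kappa$ when $r=3$, remain open.

## Appendices

### Appendix 1. Some lemmas

Put $h=\mu(\theta)$. Landen's transformation [10, (3.4)] gives $h=\pi^2/\{2\mu(1/\kappa)\}$, so

$$c(\kappa)=\pi\sqrt{2/(3h)}.\tag{A1}$$

Let $P(N)$ be the number of partitions of $N$. The Hardy–Ramanujan formula [13] is

$$P(N)\sim\frac1{4\sqrt3\,N}\exp\left(\pi\sqrt{2N/3}\right).\tag{A2}$$

**Lemma A.1.** *Suppose that $\operatorname{kr}(\Lambda)\le r$. For every $\tilde T$ there is a $q\times p$ matrix $\tilde V$ of rank at most $r\operatorname{kr}(\tilde T)$ such that*

$$\|V-\tilde V\|_F\le\|\Lambda\|\,\|T-\tilde T\|_F.$$

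**Proof.** Arrange the diagonal of $\tilde T\Lambda$ as a $q\times p$ array $\tilde V$. Each Kronecker product contributes an array of rank at most one. By (F1), $V-\tilde V$ consists of the diagonal entries of $(T-\tilde T)\Lambda$. ∎

**Lemma A.2.** *For each $h_1\in(0,h)$ there are real functions $\varphi_k,\psi_k$ on $[-1,1]$ such that*

$$\frac1{1+\theta ab}=\sum_{k\ge1}\varphi_k(a)\psi_k(b),\qquad|\varphi_k|\le Ce^{-kh_1},\qquad|\psi_k|\le1.$$

**Proof.** Let $\chi(\omega)=\operatorname{sn}\{K(\theta)(1+2\omega/\pi);\theta\}$, where sn is Jacobi's elliptic function. By its standard mapping properties [16], $\chi$ is even and $2\pi$-periodic, and it maps $[0,\pi]$ bijectively onto $[-1,1]$. In the strip $|\operatorname{Im}\omega|<h$ it is holomorphic and takes no real value of modulus at least $1/\theta$.

Hence $\{1+\theta a\chi(\omega)\}^{-1}$ is holomorphic in that strip. By compactness it is bounded on $|\operatorname{Im}\omega|\le h_1$, uniformly in $a\in[-1,1]$. Expand it in a cosine series and set $\psi_k(\chi(\omega))=\cos\{(k-1)\omega\}$. Shifting the contour to $\operatorname{Im}\omega=\pm h_1$ bounds the coefficients. ∎

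The next two lemmas use the classical device of choosing points that maximize a determinant; compare [17]. We also need Gonchar's inequality [14] in the following form. Every nonzero rational function $\rho$ of degree at most $k$ satisfies

$$\sup_{[-1,1]}|\rho|\ \ge\ e^{-kh}\inf_{\mathcal F}|\rho|,\qquad\mathcal F=\{y\in\mathbb R:|y|\ge1/\theta\}\cup\{\infty\}.\tag{A3}$$

The two sets have cross-ratio $\kappa^2$, so this is the lower bound in [10, (3.1)–(3.2)] after the Möbius transformation in the proof of [10, Corollary 4.2].

**Lemma A.3.** *For every $k\ge0$ there are $a_0,\dots,a_k,b_0,\dots,b_k\in[-1,1]$ such that the matrix $\Gamma=[(1+\theta a_ib_j)^{-1}]$ satisfies*

$$\sigma_{k+1}(\Gamma)\ge\frac{e^{-kh}}{2(k+1)}.$$

**Proof.** Choose the points to maximize $|\det\Gamma|$. The maximum is positive by Cauchy's determinant formula.

Delete any one row and any one column. Call the remaining matrix $\Gamma_0$ and relabel its points by $1,\dots,k$. Restore the row and column using arbitrary $a,b\in[-1,1]$. By Cauchy's formula, the new determinant has modulus

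$$\frac{|\det\Gamma_0|}{1+\theta ab}\prod_{l=1}^k\frac{\theta|a-a_l||b-b_l|}{(1+\theta ab_l)(1+\theta a_lb)}=\frac{|\det\Gamma_0|}{1+\theta ab}\left|\frac{\rho(b)}{\rho(-1/(\theta a))}\right|,$$

where $\rho(z)=\prod_l(z-b_l)/(1+\theta a_lz)$.

The point $-1/(\theta a)$ ranges over $\mathcal F$. Maximality and (A3) therefore give $|\det\Gamma|\ge\frac12e^{-kh}|\det\Gamma_0|$. By Cramer's rule, every entry of $\Gamma^{-1}$ has modulus at most $2e^{kh}$. Thus $\|\Gamma^{-1}\|\le2(k+1)e^{kh}$. ∎

For a multi-index $m$, write $x^m=\prod_kx_k^{m_k}$ and $|m|=\sum_km_k$.

**Lemma A.4.** *Let $f(x,y)=\sum_mc_mx^my^m$ on $[-1,1]^J\times[-1,1]^J$, where $c_m\ge0$ and $\sum_m c_m<\infty$. Let $\mathcal M\subset\{0,\dots,\ell\}^J$ have $Q$ elements, all with $|m|\le L$, where $\ell\ge1$. Then there are $x^{(1)},\dots,x^{(Q)}\in[-1,1]^J$ such that*

$$\lambda_{\min}\big[f(x^{(i)},x^{(j)})\big]\ge Q^{-2}\ell^{-4L}\min_{m\in\mathcal M}c_m.$$

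**Proof.** Choose the points to maximize $|\det X|$, where $X=[(x^{(i)})^m]_{i\le Q,\,m\in\mathcal M}$. The maximum is positive because the monomials are linearly independent.

Replace the $i$th point by a variable $x$ and divide the determinant by $\det X$. The result is a polynomial bounded by one on the cube, and its coefficients form the $i$th column of $X^{-1}$. By Markov's inequality, each partial differentiation increases its supremum norm by a factor of at most $\ell^2$. Each coefficient therefore has modulus at most $\ell^{2L}$, and $\|X^{-1}\|\le Q\ell^{2L}$.

Every monomial contributes a positive semidefinite matrix, so $[f(x^{(i)},x^{(j)})]\succeq(\min_{\mathcal M}c_m)XX'$. ∎

### Appendix 2. Proof of Theorems 3.1 and 3.2

#### A2.1. The upper bound

Take $\Lambda_*=I+\theta A\otimes B$ from Proposition 2.2, and fix $0<h_0<h_1<h$.

*Block rows.* Let $A_s$ be the leading $s\times s$ submatrix of $A$, and let $e_s$ be the last coordinate vector of $\mathbb R^s$. Put

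$$W_s=(e_s'\otimes I_p)(I+\theta A_s\otimes B)^{-1}.$$

Then $\|W_s\|\le(1-\theta)^{-1}$. The last $p\times p$ block $M_s$ of $W_s$ is symmetric and satisfies $M_s\succeq I/2$.

Let $T_{*s}$ consist of the first $s$ blocks of the $s$th block row of $T_*$. The other blocks in that row vanish. By (F1),

$$T_{*s}(I+\theta A_s\otimes B)=(0,\dots,0,E_s)$$

with $E_s$ upper triangular. Hence $T_{*s}=E_sW_s$, and $E_sM_s$ is unit lower triangular.

These two triangularity conditions give $E_s=E(M_s)$, where $E(M)$ is defined as follows. Its $t$th row consists of $t-1$ zeros, followed by the first row of the inverse of the principal submatrix of $M$ on $\{t,\dots,p\}$.

Suppose that $M\succeq I/2$ and that $Z$ is a complex matrix with $\|Z\|\le1/4$. Then every principal submatrix of $M+Z$ has an inverse of norm at most $4$. So $E$ is holomorphic near $M+Z$, and each row of $E(M+Z)$ has Euclidean norm at most $4$.

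*Approximating $W_s$.* Lemma A.2 gives

$$W_s=\sum_{k\ge1}\{e_s'\varphi_k(A_s)\}\otimes\psi_k(B),\qquad M_s=\sum_{k\ge1}z_{sk}\psi_k(B),\qquad|z_{sk}|\le Ce^{-kh_1}.$$

Let $\tilde W_s$ retain the first $N$ terms. Then $\|W_s-\tilde W_s\|\le Ce^{-Nh_1}$.

*Approximating $E_s$.* The set of sequences with $|z_k|\le Ce^{-kh_1}$ is totally bounded in the norm $\sum_ke^{kh_0}|z_k|$. We can therefore split the indices $s$ into at most $C$ groups, each of diameter at most $1/4$ in this norm.

Fix a representative $s_0$ of a group. For $s$ in that group, put $\xi_k=z_{sk}-z_{s_0k}$. The function

$$\zeta\longmapsto E\Big(M_{s_0}+\sum_{k\ge1}\zeta^k\xi_k\psi_k(B)\Big)$$

is holomorphic for $|\zeta|<e^{h_0}$, has rows of norm at most $4$, and equals $E_s$ at $\zeta=1$. Let $\tilde E_s$ be its Taylor polynomial of degree $N$ about $0$, evaluated at $1$. By Cauchy's estimates, each row of $E_s-\tilde E_s$ has norm at most $Ce^{-Nh_0}$.

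Let $E^{(l)}$ be the $l$th derivative of $E$ at $M_{s_0}$, a symmetric multilinear map. The coefficient of $\zeta^j$ is a linear combination of the matrices

$$E^{(l)}\big(\psi_{k_1}(B),\dots,\psi_{k_l}(B)\big),\qquad k_1+\dots+k_l=j.$$

These matrices depend only on the group and on the partition $\{k_1,\dots,k_l\}$ of $j$. Consequently, all the $\tilde E_s$ lie in one space of dimension at most $C(N+1)P(N)$.

*Assembly.* Let $\tilde T_*$ have block rows $\tilde E_s\tilde W_s$, padded with zeros. Each block is a combination of products of an element of that space with one of $\psi_1(B),\dots,\psi_N(B)$. Therefore

$$\operatorname{kr}(\tilde T_*)\le CN^2P(N),\qquad\|\tilde T_*-T_*\|_F\le Ce^{-Nh_0}\sqrt{pq}.$$

Set $\tilde T=I+\operatorname{low}\{\operatorname{diag}(H)\tilde T_*H^{-1}\}$. By Proposition 2.2 and (1), the same two bounds hold for $\tilde T$ and $T$, with larger constants.

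Take $N=\lceil h_0^{-1}\log(C/\varepsilon)\rceil$. By (A2), for either class $\mathcal C=\mathcal S_2(\kappa)$ or $\mathcal C=\mathcal N(d,\tau)$,

$$\limsup_{\varepsilon\to0}\frac{\log R(\mathcal C,\varepsilon)}{\sqrt{\log(1/\varepsilon)}}\le\pi\sqrt{\frac2{3h_0}}.$$

Letting $h_0\uparrow h$ and using (A1) proves the upper bounds.

#### A2.2. A family of innovation variances

For the lower bounds, take

$$g(\alpha,\beta)=\frac{1+\theta\alpha\beta}{1-\theta},\quad\mathcal I=[-1,1],\qquad\text{or}\qquad g(\alpha,\beta)=\alpha\beta+\tau,\quad\mathcal I=[1/d,d],$$

for $\mathcal S_2(\kappa)$ and $\mathcal N(d,\tau)$, respectively. In both cases the cross-ratio on $\mathcal I^2$ is exactly $\kappa^2$. For symmetric $A,B$ with spectra in $\mathcal I$, define $g(A,B)$ by replacing $1$ with $I$ and $\alpha\beta$ with $A\otimes B$. This matrix belongs to the relevant class.

Fix $J\ge1$. List the points of Lemma A.3 for all $k=0,\dots,J+3$, allowing repetitions. Pull them back to $\mathcal I$ through the onto maps of Lemma 2.1. This gives points $\alpha_i,\beta_j$ for $i,j\le\nu=(J+4)(J+5)/2$.

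Put $\Gamma=[1/g(\alpha_i,\beta_j)]$. Passing to a submatrix cannot increase singular values, and the scalings $u,v$ are bounded above and below. Hence

$$\sigma_{k+1}(\Gamma)\ge\frac{e^{-kh}}{C(k+1)},\qquad0\le k\le J+3.$$

Let $\mathbf1$ be the vector of ones. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\{\mathbf1,\Gamma\mathbf1\}^\perp$ and $\{\mathbf1,\Gamma'\mathbf1\}^\perp$. The matrix $\Pi_1\Gamma\Pi_2$ differs from $\Gamma$ by a matrix of rank at most four. Its first $J$ singular values thus satisfy

$$\gamma_k\ge\sigma_{k+4}(\Gamma)\ge\frac{e^{-kh}}{CJ}.$$

Let $u_k,v_k$ be corresponding unit singular vectors. For $x,y\in[-1,1]^J$, define

$$w(x)=\frac1\nu\Big(\mathbf1+\frac1J\sum_kx_ku_k\Big),\qquad z(y)=\frac1\nu\Big(\mathbf1-\frac1J\sum_ky_kv_k\Big).$$

Both are probability vectors. The projections remove the cross terms, and $u_k'\Gamma v_l=\gamma_k\delta_{kl}$, so

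$$w(x)'\Gamma z(y)=c_0\Big(1-\sum_{k=1}^J\lambda_kx_ky_k\Big),\qquad\lambda_k=\frac{\gamma_k}{c_0\nu^2J^2}\ge\frac{e^{-kh}}{CJ^7}.\tag{A4}$$

Here $c_0=\nu^{-2}\mathbf1'\Gamma\mathbf1$ lies in $[C^{-1},C]$. All entries of $\Gamma$ are positive, so taking $x=y=\mathbf1$ shows that $\sum_k\lambda_k<1$.

Let $O$ be an orthogonal matrix whose last column is the entrywise square root of $w(x)$. Set $A(x)=O'\operatorname{diag}(\alpha_1,\dots,\alpha_\nu)O$. Define $B(y)$ in the same way from $z(y)$ and the $\beta_j$.

For $\mathcal N(d,\tau)$, we may choose the orthogonal matrices so that $A(x)^{-1}$ and $B(y)^{-1}$ are tridiagonal. Indeed, Householder tridiagonalization can be carried out while fixing the last coordinate vector.

The last diagonal entry of $g(A(x),B(y))^{-1}$ is $w(x)'\Gamma z(y)$. By (F1) and (A4), the last innovation variance of $g(A(x),B(y))$ is

$$f(x,y)=\frac1{c_0(1-\sum_k\lambda_kx_ky_k)}=\frac1{c_0}\sum_m\frac{|m|!}{m_1!\cdots m_J!}\,\lambda^mx^my^m.\tag{A5}$$

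#### A2.3. The lower bound

For large $N$, take $J=\lceil N^{2/3}\rceil$ and

$$\mathcal M=\Big\{m\in\mathbb N_0^J:\ \sum_kkm_k=N,\ |m|\le J\Big\}.$$

This is the set of partitions of $N$ with at most $J$ parts, none exceeding $J$. Almost all partitions have this form [18]. Indeed, at most $NP(N-J)$ partitions have a part exceeding $J$, and $NP(N-J)=o(P(N))$ by (A2). Conjugation gives the same bound for partitions with more than $J$ parts. Thus $Q=|\mathcal M|\sim P(N)$.

For $m\in\mathcal M$, (A4) gives $\lambda^m\ge e^{-hN}(CJ^7)^{-J}$. Apply Lemma A.4 to (A5) with $\ell=L=J$. Since $J\log J=o(N)$ and $\log Q=o(N)$, we obtain points $x^{(1)},\dots,x^{(Q)}$ such that

$$\delta_N:=\lambda_{\min}\big[f(x^{(i)},x^{(j)})\big]\ge e^{-hN-o(N)}.$$

Put $A^\circ=\bigoplus_iA(x^{(i)})$ and $B^\circ=\bigoplus_jB(x^{(j)})$. Both have order $p_0=Q\nu$. By (F2), the array of innovation variances of $g(A^\circ,B^\circ)$ contains $[f(x^{(i)},x^{(j)})]$ as a submatrix.

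Now let $p,q\ge p_0$. Form $A$ from $\lfloor q/p_0\rfloor$ diagonal copies of $A^\circ$, and fill the remaining diagonal positions with a point of $\mathcal I$. Form $B$ likewise from $B^\circ$. For $\Lambda=g(A,B)$, the array $V$ contains at least $pq/(4p_0^2)$ disjoint copies of that submatrix.

Any $\tilde V$ of rank less than $Q$ is singular on each copy, so it has Frobenius error at least $\delta_N$ there. Lemma A.1 now gives

$$\operatorname{kr}(\tilde T)<\frac Q2\quad\Longrightarrow\quad\|\tilde T-T\|_F\ge\frac{\delta_N\sqrt{pq}}{Cp_0}\ge e^{-hN-o(N)}\sqrt{pq}.\tag{A6}$$

Fix $\delta\in(0,1)$ and take $N=\lfloor(1-\delta)h^{-1}\log(1/\varepsilon)\rfloor$. For small $\varepsilon$, the right side of (A6) exceeds $\varepsilon\sqrt{pq}$. By (A1) and (A2),

$$\log Q\sim\log p_0\sim\sqrt{1-\delta}\;c(\kappa)\sqrt{\log(1/\varepsilon)}.$$

In particular, the dimension condition in Theorem 3.1 ensures that $p,q\ge p_0$. Letting $\delta\downarrow0$ proves Theorem 3.1, and also Theorem 3.2 for $\mathcal N(d,\tau)$.

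#### A2.4. Smooth subdiagonals

It remains to obtain (A6) within $\mathcal N_\eta(d,\tau)$. Keep $N$ fixed. The matrix $\Omega=(A^\circ)^{-1}$ is tridiagonal. For $t\in[0,1]$, put

$$\Omega(t)=t\Omega+(1-t)\operatorname{diag}(\Omega).$$

Its eigenvalues lie in $[1/d,d]$. Since $\Omega(t)$ is tridiagonal, the MCD factor of $\Omega(t)^{-1}$ is bidiagonal. The subdiagonal entries $\phi_s(t)$, $2\le s\le p_0$, are smooth in $t$ and vanish at $t=0$.

Choose a smooth function $\chi_0:[0,1]\to[0,1]$ that vanishes near both endpoints and equals one on $[1/4,3/4]$. For a multiple $m$ of four, let $e_1,\dots,e_m$ be the coordinate vectors of $\mathbb R^m$ and define

$$\Psi=\sum_{l=1}^m\Omega(\chi_0(l/m))^{-1}\otimes e_le_l'.$$

This matrix has order $p_0m$ and describes $m$ interleaved uncorrelated series. By (F2), only the $m$th subdiagonal of its MCD factor can be nonzero. The entry in row $(s-1)m+l$ is $\phi_s(\chi_0(l/m))$.

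The functions $\phi_s\circ\chi_0$ vanish near their endpoints, so they join into one smooth function on $[1,p_0]$. The subdiagonal samples this function at spacing $1/m$. Its squared second differences therefore sum to $O(m^{-3})$ as $m\to\infty$.

Construct $\Sigma$ from $B^\circ$ in the same way. For large $m$, the matrix $\Psi\otimes\Sigma+\tau I$ lies in $\mathcal N_\eta(d,\tau)$. At least half of the series in $\Psi$ have covariance $A^\circ$, and at least half of those in $\Sigma$ have covariance $B^\circ$. So $V$ again contains at least $m^2/4=pq/(4p_0^2)$ disjoint copies of the submatrix used above, and (A6) follows. ∎

### Appendix 3. Proof of Theorem 3.3

#### A3.1. The upper bound

On the space of strictly lower triangular matrices, define $\mathcal L(Z)=\operatorname{low}(Z\Lambda)$. This operator is self-adjoint for the Frobenius inner product, and its spectrum lies in $[1,\kappa]$. Writing $T=I-\Phi$, we have $\mathcal L(\Phi)=\operatorname{low}(\Lambda)$ by (F1).

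We apply the standard Chebyshev iteration to this equation. The rescaled Chebyshev polynomial $t_m$ of degree $m$ satisfies $t_m(0)=1$ and $|t_m|\le2\varrho^m$ on $[1,\kappa]$. The matrix $\Phi_m=\Phi-t_m(\mathcal L)\Phi$ is a linear combination of the matrices $\mathcal L^j(\operatorname{low}\Lambda)$ with $j<m$.

By (1), each application of $\mathcal L$ multiplies the Kronecker rank by at most $2r$. Together with (F3), this gives

$$\operatorname{kr}(I-\Phi_m)\le\sum_{j=0}^m(2r)^j\le2(2r)^m,\qquad\|\Phi-\Phi_m\|_F\le2\varrho^m\sqrt{\kappa pq}.$$

The bound on $\overline\alpha$ follows.

#### A3.2. Three separable terms

For $x\in[-1,1]^J$, let $A_1(x)$ be the symmetric matrix of order $J+1$ with entries $x_k$ at $(k,k+1)$ and $(k+1,k)$ for odd $k$, and zeros elsewhere. Define $A_2(x)$ in the same way for even $k$. Both have norm at most one. With $\beta=\theta/8$, put

$$\Lambda(x,y)=I+\beta\{A_1(x)\otimes A_1(y)+A_2(x)\otimes A_2(y)\}.$$

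The coordinates $(k,k)$ are uncorrelated with all the others. Their covariance matrix is tridiagonal, with unit diagonal and off-diagonal entries $\beta x_ky_k$. Their innovation variances therefore satisfy

$$v_1=1,\qquad v_{k+1}=1-\frac{z_k}{v_k},\qquad z_k=\beta^2x_k^2y_k^2.$$

Put $g_k=1/v_k$. Then $g_1=1$ and $g_{k+1}=\sum_{j\ge0}z_k^jg_k^j$. By induction, $g_k$ is a power series in the $z_l$ with nonnegative coefficients and constant term one. It converges to a value of at most two when all $z_l\in[0,1/4]$.

Moreover, $g_{k+1}$ dominates $(z_k+z_k^2)g_k$ coefficient by coefficient. Hence $1-v_{J+1}=z_Jg_J$ dominates

$$z_J\prod_{k<J}(z_k+z_k^2)$$

in the same sense. As a series in the monomials $x^my^m$, it thus has $Q=2^{J-1}$ coefficients that are at least $\beta^{4J}$ and whose exponents all lie in $\{2,4\}$. Lemma A.4, with $\ell=4$ and $L=4J$, gives points such that

$$\lambda_{\min}\big[1-v_{J+1}(x^{(i)},x^{(j)})\big]\ge e^{-CJ}.$$

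Let $A_l=\bigoplus_iA_l(x^{(i)})$ for $l=1,2$, and set

$$\Lambda=I+\beta(A_1\otimes A_1+A_2\otimes A_2).$$

Then $p=q=Q(J+1)$ and $\Lambda/(1-\theta)\in\mathcal S_3(\kappa)$. By (F2), $V$ contains the submatrix $[v_{J+1}(x^{(i)},x^{(j)})]$.

Subtracting a matrix from the all-ones matrix raises its rank by at most one. So every $\tilde V$ of rank at most $Q-2$ has error at least $e^{-CJ}$. By Lemma A.1, and after enlarging $C$ to absorb $\sqrt{pq}$,

$$\operatorname{kr}(\tilde T)\le\frac{2^{J-1}-2}3\quad\Longrightarrow\quad\|\tilde T-T\|_F\ge e^{-CJ}\sqrt{pq}.$$

This proves that $\underline\alpha>0$.

Finally, $\Lambda=\frac13\sum_{j=0}^2S_j\otimes S_j$, where

$$S_j=I+\sqrt{2\beta}\,\{\cos(2\pi j/3)A_1+\sin(2\pi j/3)A_2\}.$$

Each $S_j$ is tridiagonal, and it is positive definite because $\|S_j-I\|\le2\sqrt\beta<1$.

#### A3.3. Four or more terms

Let $r\ge4$ and $m\ge1$. The free product of $r-1$ groups of order two has $Q=(r-1)(r-2)^{m-1}$ reduced words $w=(w_1,\dots,w_m)$ of length $m$.

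This group is residually finite [19], so it has a finite quotient in which these words remain distinct. Let $p$ be the order of that quotient. In its regular representation, the generators become symmetric permutation matrices $B_1,\dots,B_{r-1}$. The products $B_{w_m}\cdots B_{w_1}$ are mutually orthogonal in the Frobenius inner product, and each has squared norm $p$.

Let $U_w$ be the matrix with $(m+1)\times(m+1)$ blocks whose first block subdiagonal is $B_{w_1},\dots,B_{w_m}$ and whose other blocks vanish. Put

$$U=\bigoplus_wU_w,\qquad q=Q(m+1),\qquad\Lambda=(I-\varrho U)(I-\varrho U)'.$$

We have $\|U\|\le1$. Also $U=\sum_jN_j\otimes B_j$ for suitable $q\times q$ matrices $N_j$, and $UU'=N_0\otimes I$ with $N_0$ diagonal. Thus

$$\Lambda=(I+\varrho^2N_0)\otimes I-\varrho\sum_{j=1}^{r-1}(N_j+N_j')\otimes B_j,$$

and $\Lambda/(1-\varrho)^2\in\mathcal S_r(\kappa)$.

The MCD factor is $T=(I-\varrho U)^{-1}$. Its blocks include the $Q$ orthogonal matrices $\varrho^mB_{w_m}\cdots B_{w_1}$. If $\operatorname{kr}(\tilde T)\le Q/2$, the blocks of $\tilde T$ lie in a space of dimension at most $Q/2$. Bessel's inequality then gives

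$$\|\tilde T-T\|_F^2\ge\frac Q2\,\varrho^{2m}p=\frac{\varrho^{2m}}{2(m+1)}\,pq.$$

Taking the largest $m$ for which the right side exceeds $\varepsilon^2pq$ proves that $\underline\alpha\ge\log(r-2)/\log(1/\varrho)$. For $r=3$ this inequality is trivial. ∎

### Appendix 4. Proof of Theorem 4.1

**Part (i).** Apply Theorem 3.1 with $\varepsilon=n^{-b_1^2/2}$. Its dimension condition holds for large $n$ because $p\ge n^a$. This proves the first inequality.

For the second, put $Y=D^{-1/2}T\hat T^{-1}\hat D^{1/2}$, which is lower triangular with positive diagonal. Since $\log y\le y-1$,

$$f_E=\sum_{i>j}Y_{ij}^2+\sum_i(Y_{ii}^2-1-2\log Y_{ii})\ge\|Y-I\|_F^2.$$

If $f_E\le1/4$, then $\|Y^{-1}\|\le2$. We also have

$$\hat T-T=-D^{1/2}\operatorname{low}(Y)\,Y^{-1}D^{-1/2}T,$$

with $\|D\|\le\kappa$ and $\|D^{-1/2}T\|^2=\|\Lambda^{-1}\|\le1$. Hence $\|\hat T-T\|_F^2\le4\kappa f_E$ whenever $f_E\le1/4$, which proves the claim.

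**Part (ii).** We first estimate $\Lambda$ by the rearrangement argument of [5]. Let $S=n^{-1}\sum_i\operatorname{vec}X_i(\operatorname{vec}X_i)'$. Let $\check\Lambda$ minimize $\|S-\check\Lambda\|_F$ over the members of $\mathcal S_2(\kappa)$ with the given dimensions, which form a compact set. Put

$$\xi=\sup_{\|A\|_F=\|B\|_F=1}\langle S-\Lambda,A\otimes B\rangle.$$

For fixed $A,B$, the inner product is an average of $n$ independent centred Gaussian quadratic forms, whose coefficient matrix has Frobenius norm at most $\kappa$. By Bernstein's inequality, its modulus exceeds $C(\sqrt{x/n}+x/n)$ with probability at most $2e^{-x}$. A union bound over two $1/4$-nets, each of size at most $9^{p^2}$, gives $\xi=O_P(p/\sqrt n)$.

The difference $\check\Lambda-\Lambda$ has Kronecker rank at most four. Its Kronecker singular value decomposition [15] and the minimizing property of $\check\Lambda$ give

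$$\|\check\Lambda-\Lambda\|_F^2\le2\langle S-\Lambda,\check\Lambda-\Lambda\rangle\le4\xi\|\check\Lambda-\Lambda\|_F.$$

Thus $\|\check\Lambda-\Lambda\|_F=O_P(p/\sqrt n)$.

Let $(\check T,\check D)$ be the MCD of $\check\Lambda$, and put $Z=\check T-T$. By (F1), $Z$ is orthogonal to both $T\Lambda$ and $\check T\check\Lambda$. Using (F3),

$$\|Z\|_F^2\le\langle Z\Lambda,Z\rangle=\langle\check T(\Lambda-\check\Lambda),Z\rangle\le\sqrt\kappa\,\|\Lambda-\check\Lambda\|_F\|Z\|_F.$$

Since $b>1$, Theorem 3.1 with $\varepsilon=n^{-1/2}$ supplies, for large $n$, a matrix $\hat T$ of the permitted Kronecker rank with $\|\hat T-\check T\|_F\le p/\sqrt n$. Therefore $\|\hat T-T\|_F^2=O_P(p^2/n)$.

Finally, take $\hat D=\check D$. By (F3) and $p/\sqrt n\to0$, we have $\|\hat\Lambda-\check\Lambda\|_F=O(p/\sqrt n)$. Hence $\|\hat\Lambda-\Lambda\|_F=O_P(p/\sqrt n)$. Because $\Lambda\succeq I$, the bound $f_E\le\|\hat\Lambda-\Lambda\|_F^2$ holds whenever $\|\hat\Lambda-\Lambda\|_F\le1/2$. All constants are uniform over the class, which completes the proof. ∎
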